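# UPPER DINI DERIVATIVES OF TYPICAL LIPSCHITZ FUNCTIONS ON SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## Introduction

Y. Yoshinaga [14] refined the multiplier rules of Lipschitz programming by means of the upper Dini derivative $f^\square(x;\cdot)$ and the set $\partial^*f(x)$ of its linear minorants. This derivative is positively homogeneous and Lipschitz, but it need not be convex, and $\partial^*f(x)$ can be empty. The refinement matters for most functions: J. M. Borwein and X. Wang [2] showed that the Clarke gradient of a typical 1-Lipschitz function on a separable Banach space is the whole dual ball at every point. We ask what Yoshinaga's objects look like for such a function. Which functions occur as $f^\square(x;\cdot)$, and on how large a set does each of them occur?

The known results mainly concern almost every point or a typical point. In finite dimension, the category method of F. S. De Blasi and G. Pianigiani [4] places the gradient almost everywhere among the extreme points of the dual ball. The theorem of M. Dymond and O. Maleva [6] on extreme non-differentiability gives $f^\square(x;\cdot)=\|\cdot\|$ at a typical point. A theorem of M. Fabian and D. Preiss [8] implies that $\partial^*f(x)\ne\emptyset$ on a residual set, for every Lipschitz $f$ on a separable space. The sets which contain points of differentiability of a typical function are studied in [10], [5] and [9].

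Two earlier results are close in spirit to our question. D. Preiss and L. Zajíček [11] found all relations among the Dini derivates of a typical continuous function of one variable. A. Daniilidis, R. Deville and S. Tapia-García [3] constructed a differentiable function on $\mathbb R^n$ among whose Clarke gradients every convex body appears. As far as we know, neither the range of $x\mapsto f^\square(x;\cdot)$ nor the dimensions of its level sets have been determined for a typical Lipschitz function.

We determine both in every separable Banach space, for 1-Lipschitz functions with the topology of uniform convergence on bounded sets. A positively homogeneous 1-Lipschitz function $p$ occurs if and only if it has a linear minorant. In dimension $n$, the set where it then occurs has Hausdorff dimension $n-k$. Here $k$ is the least integer such that some linear minorant of $p$ lies in the closure of the union of the faces of the dual ball of dimension at most $k$. In infinite dimension the Hausdorff dimension is infinite. One residual set of functions serves for all $p$.

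Section 1 fixes the notation and shows that $\partial^*f$ is typically nonempty everywhere. Section 2 introduces the index which gives the dimension and proves a lemma on almost linear functions. Section 3 contains the upper estimate. Section 4 constructs points with a prescribed derivative and proves the main theorem. The last section draws consequences for the hypotheses and the optimality conditions of [14].

## 1. Gradients of typical functions

Let $X\neq\{0\}$ be a separable real Banach space. The closed ball with centre $a$ and radius $r$ is denoted by $B(a,r)$. The closed unit ball $B^*$ of $X^*$ carries the weak* topology, in which it is compact and metrizable. We write $\dim_H$ for Hausdorff dimension.

DEFINITION 1 ([14]). For a Lipschitz function $f:X\to\mathbb R$ we put

$$f^\square(x;d)=\limsup_{t\downarrow0}\,[f(x+td)-f(x)]t^{-1},$$

$$\partial^*f(x)=\{\zeta\in X^*\mid \zeta(d)\le f^\square(x;d)\ \ \forall d\in X\}.$$

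Let $\mathcal L$ be the space of all 1-Lipschitz functions on $X$, with the topology of uniform convergence on bounded sets. It is completely metrizable. A property is *typical* if it holds on a residual set. To prove that a property is typical, it is enough to show that every nonempty open set has a nonempty open subset on which it holds. Countably many typical properties hold together typically.

Let $\mathcal P$ be the set of positively homogeneous members of $\mathcal L$. It is compact and metrizable for pointwise convergence. For $p\in\mathcal P$ we put

$$K(p)=\{\zeta\in X^*\mid \zeta\le p\}.$$

This is a convex compact subset of $B^*$, possibly empty. If $f\in\mathcal L$, then $f^\square(x;\cdot)\in\mathcal P$ by [14, Proposition 2], and $\partial^*f(x)=K(f^\square(x;\cdot))$.

PROPOSITION 1. *A typical $(g_0,\dots,g_m)\in\mathcal L^{m+1}$ has the following property. For every $x\in X$ there exist positive numbers $t_k\to0$ and $\zeta_0,\dots,\zeta_m\in B^*$ such that*

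$$\lim_{k\to\infty}[g_i(x+t_kd)-g_i(x)]t_k^{-1}=\zeta_i(d)\qquad(d\in X,\ 0\le i\le m).\tag{1.1}$$

*In particular $\zeta_i\in\partial^*g_i(x)$.*

PROOF. Let $V_1\subset V_2\subset\cdots$ be finite-dimensional subspaces with dense union. For fixed $k$, consider the following property: there is $t\in(0,1/k)$ such that for each $i$ and each $x\in B(0,k)$ some $\zeta\in B^*$ satisfies

$$|g_i(x+td)-g_i(x)-t\zeta(d)|\le t/k\qquad(d\in V_k,\ \|d\|\le k).\tag{1.2}$$

Given any tuple, convolve its members with a smooth probability density on $V_k$ supported near $0$. The new functions lie in $\mathcal L$, are uniformly close to the old ones, and have bounded second derivatives along $V_k$. Their first derivatives along $V_k$ extend to elements of $B^*$ by the Hahn–Banach theorem. For small $t$ they therefore satisfy (1.2) with $t/(2k)$ on the right, and so the property holds in a neighborhood of the new tuple.

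Thus a typical tuple has the property for all $k$. For a given $x$, pass to a subsequence along which the functionals converge. This gives (1.1) for $d\in\bigcup V_k$, and the Lipschitz condition extends it to all $d$. ∎

## 2. Faces of the dual ball

DEFINITION 2. For an integer $j\ge0$, let $\Sigma_j$ be the set of those $\zeta\in B^*$ for which there is a subspace $V\subset X$, with $j\le\dim V<\infty$, such that $\zeta|_V$ is an extreme point of the unit ball of $V^*$. We allow $V=\{0\}$, so that $\Sigma_0=B^*$. For a nonempty set $K\subset B^*$ we put

$$\Delta(K)=\sup\{j\mid K\cap\operatorname{cl}\Sigma_j\ne\emptyset\}.$$

PROPOSITION 2. (a) *If $\dim X=n<\infty$, then $\Sigma_j$ is the union of the faces of $B^*$ of dimension at most $n-j$. Here $B^*$ itself counts as a face.*

(b) *If $\dim X=\infty$, then every $\Sigma_j$ is dense in $B^*$. Hence $\Delta(K)=\infty$ for every nonempty $K\subset B^*$.*

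PROOF. (a) Restriction maps $B^*$ onto the unit ball of $V^*$. If $\zeta|_V$ is extreme, then $B^*\cap(\zeta+V^\perp)$ is a face of dimension at most $n-\dim V$.

Conversely, let $F$ be the smallest face containing $\zeta$, so that $\zeta$ lies in the relative interior of $F$. Choose $V$ so that $\zeta+V^\perp$ is the affine hull of $F$; then $\dim V=n-\dim F$. Suppose that $\zeta_1,\zeta_2\in B^*$ and that their midpoint agrees with $\zeta$ on $V$. The midpoint lies in $B^*\cap(\zeta+V^\perp)=F$. Hence $\zeta_1,\zeta_2\in F$, and both agree with $\zeta$ on $V$. So $\zeta|_V$ is extreme.

(b) Let $\zeta_0\in B^*$ and let $Y\subset X$ be a finite-dimensional subspace. It suffices to find an element of $\Sigma_j$ which agrees with $\zeta_0$ on $Y$. Take $Z\supset Y$ with $\dim Z=\dim Y+j$. Let $\zeta$ be an extreme point of the set of those elements of the unit ball of $Z^*$ which agree with $\zeta_0$ on $Y$.

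The smallest face of this ball containing $\zeta$ has no nonzero direction vanishing on $Y$. Its dimension is therefore at most $\dim Y$. By (a) applied to $Z$, any norm-preserving extension of $\zeta$ belongs to $\Sigma_j$. ∎

EXAMPLE 1. In Euclidean $\mathbb R^n$, each of $\Sigma_1,\dots,\Sigma_n$ is the unit sphere. Thus $\Delta(K)=n$ if $K$ meets the sphere, and $\Delta(K)=0$ otherwise.

EXAMPLE 2. For the norm $|x_1|+\dots+|x_n|$ we have $B^*=[-1,1]^n$. Then $\Delta(K)$ is the largest number of coordinates equal to $\pm1$ that a point of $K$ has. All the values $0,1,\dots,n$ occur.

The next lemma says that a function close to an element of $\Sigma_j$ has this element as an approximate supergradient on a set of dimension at least $j$. Its proof uses the principle that weak convergence to an extreme point is strong convergence (cf. A. Visintin [13]). We measure subsets of a finite-dimensional space by a Lebesgue measure, which is counting measure for the space $\{0\}$.

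LEMMA 1. *Let $V\subset X$ have dimension $j<\infty$, and let $\pi:X\to V$ be a bounded projection. Let $\zeta\in B^*$ be such that $\zeta|_V$ is extreme in the unit ball of $V^*$. For every $\varepsilon\in(0,1)$ there exists $\delta>0$ with the following property.*

*Suppose that $g\in\mathcal L$ and $|g(y)-g(0)-\zeta(y)|\le\delta$ on $B(0,1)$. Then there is a measurable set $A\subset V\cap B(0,1/8)$, having at least half the measure of $V\cap B(0,1/8)$, such that for every $u\in A$ and $\tau>0$ some $x\in B(0,1/4)$ satisfies $\pi x=u$ and*

$$g(y)-g(x)\le\zeta(y-x)+\varepsilon\|y-x\|+\tau\qquad\forall y\in B(0,1).\tag{2.1}$$

PROOF. Put $\Lambda=1+\|\pi\|$, $\varepsilon_1=\varepsilon/(2\Lambda)$ and $\phi=g-g(0)-\zeta$. We shall take $\delta\le\varepsilon_1/24$. For $u\in V$ define

$$G(u)=\sup\{\phi(u+v)-\varepsilon_1\|v\|\mid v\in\ker\pi,\ \|v\|\le1/2\}.$$

Then $G+\zeta|_V$ is 1-Lipschitz on $V$, and $|G|\le\delta$ on $D=V\cap B(0,1/2)$.

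(a) We show that, if $\delta$ is small enough, there is a set $A$ of the required measure such that

$$|G(u')-G(u)|\le\varepsilon_1\|u'-u\|\qquad(u\in A,\ u'\in V,\ \|u'-u\|\le1/8).\tag{2.2}$$

This is trivial for $j=0$, so let $j\ge1$.

Suppose that $G_k+\zeta|_V$ is 1-Lipschitz and that $G_k\to0$ uniformly on $D$. Then $\nabla G_k\to0$ weak* in $L^\infty(D)$. The images of the normalized measure of $D$ under $\zeta|_V+\nabla G_k$ are probability measures on the unit ball of $V^*$, and their barycentres tend to $\zeta|_V$. A probability measure on this ball whose barycentre is an extreme point is a Dirac mass. Hence these measures converge to the Dirac mass at $\zeta|_V$, and $\int_D\|\nabla G_k\|^{j+1}\to0$. It follows that $\int_D\|\nabla G\|^{j+1}$ tends to $0$ with $\delta$, uniformly in $g$.

Let $\mathcal M$ be the Hardy–Littlewood maximal function of $\|\nabla G\|^{j+1}1_D$. Morrey's inequality [7] gives

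$$|G(u')-G(u)|\le c_V\,\mathcal M(u)^{1/(j+1)}\|u'-u\|\qquad(\|u\|\le1/8,\ \|u'-u\|\le1/8),$$

where $c_V$ depends only on $V$. Let $A$ be the set of $u\in V\cap B(0,1/8)$ with $c_V\mathcal M(u)^{1/(j+1)}\le\varepsilon_1$. By the weak type $(1,1)$ inequality [12], $A$ has the required measure when $\delta$ is small.

(b) Let $u\in A$. We may assume $\tau\le\delta$. Choose $v$ as in the definition of $G$ with

$$\phi(u+v)-\varepsilon_1\|v\|>G(u)-\tau.$$

Then $\varepsilon_1\|v\|\le3\delta$, so $\|v\|\le1/8$. Put $x=u+v$.

Write $y=u'+v'$ with $u'=\pi y$. If $\|y-x\|\le1/(8\Lambda)$, then $\|u'-u\|\le1/8$ and $\|v'\|\le1/4$. By (2.2),

$$\phi(y)\le G(u')+\varepsilon_1\|v'\|\le\phi(x)+\tau+\varepsilon_1(\|u'-u\|+\|v'-v\|)\le\phi(x)+\tau+\varepsilon\|y-x\|.$$

For the remaining $y\in B(0,1)$ we have $\phi(y)-\phi(x)\le2\delta\le\varepsilon\|y-x\|$. This proves (2.1). ∎

## 3. An upper estimate of the dimension

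In this section $\dim X=n<\infty$. We use the following theorem on convex functions (see [1]): for $1\le k\le n$, the set of points at which the subdifferential of a convex function on $\mathbb R^n$ has dimension at least $k$ has Hausdorff dimension at most $n-k$.

PROPOSITION 3. *For a typical $f\in\mathcal L$ and every integer $j$ with $0\le j<n$,*

$$\dim_H\{x\mid\partial^*f(x)\cap\operatorname{cl}\Sigma_{j+1}=\emptyset\}\le j.$$

PROOF. Fix $j$. For an integer $m\ge1$ put

$$K_m=\{\zeta\in B^*\mid\operatorname{dist}(\zeta,\Sigma_{j+1})\ge1/m\}.$$

(a) We first show that for a typical $f$ there exist $t_m\in(0,1/m)$ and $Y_m\subset X$ with these two properties:

(i) $Y_m$ is a finite union of balls whose diameters $\rho_i$ satisfy $\sum\rho_i^{\,j+1/m}<1/m$;

(ii) for every $x\in B(0,m)\setminus Y_m$ there is $\zeta\in B^*\setminus K_m$ such that

$$f(x+t_md)-f(x)\ge t_m\zeta(d)-t_m/m\qquad(\|d\|\le1).$$

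Let $O\subset\mathcal L$ be open and let $f_0\in O$. For a nonempty finite set $Z\subset X$, the function

$$g_0(x)=\max_{z\in Z}\,[f_0(z)-\|z-x\|]$$

satisfies $f_0(x)-2\operatorname{dist}(x,Z)\le g_0(x)\le f_0(x)$. We can therefore choose $Z$ so that $g_0\in O$. Put $b=m+\max_{z\in Z}\|z\|$.

The subdifferential of the norm at $w$ is the face $F(w)=\{\zeta\in B^*\mid\zeta(w)=\|w\|\}$. The set

$$N=\{w\in B(0,b)\mid F(w)\cap K_m\ne\emptyset\}$$

is compact. If $w\in N$, then $F(w)$ is not contained in $\Sigma_{j+1}$, and so $\dim F(w)\ge n-j$ by Proposition 2. Hence $\dim_HN\le j$. Cover $N$ by a finite union $\Omega$ of open balls such that $Y_m=\bigcup_{z\in Z}(z-\Omega)$ satisfies (i).

Let $\nu_k$ be mollifications of the norm which converge to it uniformly. They are convex and 1-Lipschitz, and each has bounded second derivatives. If $w_k\to w$ and $\nabla\nu_k(w_k)\to\zeta$, then $\zeta\in F(w)$. By compactness it follows that, for all large $k$,

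$$\nabla\nu_k(w)\notin K_m\qquad\forall w\in B(0,b)\setminus\Omega.$$

Fix such a $k$, so large that $g(x)=\max_{z\in Z}[f_0(z)-\nu_k(z-x)]$ belongs to $O$.

For $x\in B(0,m)\setminus Y_m$, take a maximizing $z$ and put $\zeta=\nabla\nu_k(z-x)$. Then $\zeta\in B^*\setminus K_m$. For a small $t_m$, independent of $x$, and for $\|d\|\le1$, we have

$$g(x+t_md)-g(x)\ge\nu_k(z-x)-\nu_k(z-x-t_md)\ge t_m\zeta(d)-t_m/(2m).$$

Thus (ii) holds for every $f$ in a neighborhood of $g$.

(b) Let $f$ have the property in (a) for all $m$. Suppose that $x\notin Y_m$ for infinitely many $m$. A cluster point of the corresponding functionals in (ii) belongs to $\partial^*f(x)\cap\operatorname{cl}\Sigma_{j+1}$. The set in the proposition is therefore contained in $\bigcup_l\bigcap_{m\ge l}Y_m$. By (i), each of these intersections has zero $s$-dimensional Hausdorff measure for every $s>j$. ∎

## 4. Points with a prescribed derivative

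We return to an arbitrary separable $X$. The first lemma inserts prescribed functions at small scales. Such slowly varying interpolation is a familiar device in the study of typical non-differentiability (cf. [6]).

LEMMA 2. *Let $\varepsilon,\eta\in(0,1)$ and $\theta=1-\eta$. There exist a rational $\alpha>0$ and a number $\beta$, with $2\alpha/\varepsilon<\beta<1$, having the following property.*

*Let $g$ be $\theta$-Lipschitz, let $q\in\mathcal P$ and $\zeta'\in B^*$, and let $B(a_i,r)$ be finitely many disjoint balls. Then there is $h\in\mathcal L$ such that:*

(a) *$h=g$ outside these balls and at their centres, and $|h-g|\le2r$ everywhere;*

(b) *for $\|d\|\le r$, the number $h(a_i+d)-h(a_i)$ is a convex combination of $g(a_i+d)-g(a_i)$, $\theta q(d)$ and $\theta\zeta'(d)$;*

(c) *this number equals $\theta q(d)$ if $\|d\|=\beta r$, and equals $\theta\zeta'(d)$ if $\|d\|\le2\alpha r/\varepsilon$.*

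PROOF. Since $\int_0^1ds/s=\infty$, we can choose $\alpha$, $\beta$ and nonnegative $C^1$ functions $\chi_0,\chi_1,\chi_2$ on $[0,\infty)$ with sum $1$ such that

$$\chi_0=1\text{ on }[1,\infty),\qquad\chi_1(\beta)=1,\qquad\chi_2=1\text{ on }[0,2\alpha/\varepsilon],\qquad\sum_k s|\chi_k'(s)|\le\eta.$$

Put $\psi_0=g(a_i+\cdot)-g(a_i)$, $\psi_1=\theta q$ and $\psi_2=\theta\zeta'$. On $B(a_i,r)$ define

$$h(a_i+d)=g(a_i)+\sum_k\chi_k(\|d\|/r)\,\psi_k(d),$$

and put $h=g$ elsewhere. Each $\psi_k$ is $\theta$-Lipschitz and vanishes at $0$. Along any line traversed at unit speed, the derivative of $h$ is therefore at most $\theta+\eta=1$ in absolute value almost everywhere. So $h\in\mathcal L$, and (a)–(c) follow from the formula. ∎

We now fix the following countable data:

- a dense set $X_0\subset X$, and the family $\mathcal B$ of closed balls with centre in $X_0$ and positive rational radius;
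- a set $\mathcal Q\subset\mathcal P$ which is dense for pointwise convergence;
- a family of triples $(\zeta,V,\pi)$ as in Lemma 1 such that, for each $j$, the functionals of the triples with $\dim V\ge j$ are dense in $\Sigma_j$.

A *type* $T$ consists of one of these triples and a number $\varepsilon\in\{1/2,1/3,\dots\}$. To it we attach the number $\delta$ of Lemma 1 and

$$j=\dim V,\qquad\Lambda=1+\|\pi\|,\qquad M=2(112\Lambda)^j.$$

The objects attached to a second type $T'$ carry primes.

DEFINITION 3. A ball $B(a,R)\in\mathcal B$ is *$T$-flat* for $f$ if

$$\sup_{\|d\|\le R}|f(a+d)-f(a)-\zeta(d)|<\delta R.$$

This is an open condition on $f$.

DEFINITION 4. Let $q\in\mathcal Q$ and let $s<j$ be rational. A *$(T,T',q,s)$-splitting* of $B(a,R)$ for $f$ consists of a number $\ell\in(0,R)$ and $N\ge1$ disjoint balls $B_i=B(a_i,R')\in\mathcal B$, all contained in $B(a,R/2)$, such that:

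(S1) each $B_i$ is $T'$-flat for $f$;

(S2) if $x\in\bigcup B_i$ and $R'/2\le\|d\|\le R/2$, then

$$f(x+d)-f(x)\le\max\{\zeta(d),q(d),\zeta'(d)\}+6\varepsilon\|d\|;$$

(S3) if $x\in\bigcup B_i$ and $\|d\|=\ell$, then $f(x+d)-f(x)\ge q(d)-3\varepsilon\ell$;

(S4) $N\ge M'(R/R')^s$, and a set of diameter $\rho$ which meets more than one of the $B_i$ meets at most $MN(\rho/R)^j$ of them.

PROPOSITION 4. *For a typical $f\in\mathcal L$, the following hold for all $T,T',q,s$ as above.*

(i) *Every ball of $\mathcal B$ contains a $T$-flat ball.*

(ii) *Every $T$-flat ball has a $(T,T',q,s)$-splitting.*

PROOF. There are only countably many choices of the data and the ball, so we fix them. Let the ball be $B(a,R)$, and let $O\subset\mathcal L$ be nonempty and open. Since $\theta f\to f$ as $\theta\uparrow1$, the set $O$ contains $(1-\eta)$-Lipschitz functions for all small $\eta>0$.

For (i), take such a function with $\eta<\delta$. Apply Lemma 2 to the single ball $B(a,r)$, with $\zeta'=\zeta$ and with $r$ small and rational. The resulting $h$ lies in $O$. The ball $B(a,\alpha r)$ is $T$-flat for $h$, and hence for all functions near $h$.

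For (ii), there is nothing to prove if $B(a,R)$ is $T$-flat for no member of $O$. Otherwise we shrink $O$ so that it is $T$-flat for all members. Take a $\theta$-Lipschitz $g\in O$, where $\theta=1-\eta$ and $\eta<\min\{\varepsilon,\delta'\}$. Let $\alpha,\beta$ be given by Lemma 2. For a small rational $r\le R/8$, put

$$R'=\alpha r,\qquad\ell=\beta r,\qquad\sigma=4\Lambda r/\varepsilon.$$

(a) *The centres.* Apply Lemma 1 to $y\mapsto[g(a+Ry)-g(a)]/R$, and let $A$ be the resulting set. Let $u_1,\dots,u_N$ be a maximal subset of $RA$ with mutual distances at least $\sigma$. The balls of radius $\sigma$ about these points cover $RA$, so

$$N\ge\tfrac12\,(R/(8\sigma))^j.\tag{4.1}$$

Lemma 1 provides $x_i\in B(a,R/4)$ with $\pi(x_i-a)=u_i$ and

$$g(y)-g(x_i)\le\zeta(y-x_i)+\varepsilon\|y-x_i\|+R'/4\qquad\forall y\in B(a,R).$$

Choose $a_i\in X_0$ with $\|a_i-x_i\|\le R'/4$. Then

$$g(y)-g(a_i)\le\zeta(y-a_i)+\varepsilon\|y-a_i\|+R'\qquad\forall y\in B(a,R).\tag{4.2}$$

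For $i\ne k$ we have $\|x_i-x_k\|\ge\sigma/\Lambda=4r/\varepsilon$, and so $\|a_i-a_k\|\ge3r/\varepsilon$. The balls $B(a_i,r)$ are therefore disjoint, and they lie in $B(a,R/2)$.

(b) *Condition (S4).* Since $s<j$, and both $\sigma$ and $R'$ are fixed multiples of $r$, (4.1) gives $N\ge M'(R/R')^s$ for small $r$.

Suppose that a set of diameter $\rho$ meets $\nu\ge2$ of the balls $B_i=B(a_i,R')$. Then $\rho\ge r/\varepsilon$, so $\sigma\le4\Lambda\rho$. The corresponding $x_i$ have mutual distances at most $\rho+4r\le5\rho$, and hence the corresponding $u_i$ have mutual distances at most $5\Lambda\rho$. Comparing volumes in $V$, we get

$$\nu(\sigma/2)^j\le(5\Lambda\rho+\sigma/2)^j\le(7\Lambda\rho)^j.$$

Together with (4.1) this gives $\nu\le MN(\rho/R)^j$.

(c) *The remaining conditions.* Let $h$ be given by Lemma 2 for the balls $B(a_i,r)$. For small $r$ it belongs to $O$. Put $w=\max\{\zeta,q,\zeta'\}$. We claim that

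$$h(y)-h(a_i)\le w(y-a_i)+2\varepsilon\|y-a_i\|+R'\qquad\forall y\in B(a,R).\tag{4.3}$$

If $y\in B(a_i,r)$, this follows from (4.2), Lemma 2(b) and $\eta<\varepsilon$. If $y$ lies in none of the balls, it follows from (4.2). If $y\in B(a_k,r)$ with $k\ne i$, then $h(y)-g(y)\le2r\le\varepsilon\|y-a_i\|$, and (4.2) applies again.

Let $x\in B_i$. Since $h$ is 1-Lipschitz,

$$\big|[h(x+d)-h(x)]-[h(a_i+d)-h(a_i)]\big|\le2R'.\tag{4.4}$$

For $R'/\varepsilon\le\|d\|\le R/2$, (4.3) and (4.4) give

$$h(x+d)-h(x)\le w(d)+5\varepsilon\|d\|.$$

For $\|d\|\le R'/\varepsilon$, both $x$ and $x+d$ lie in $B(a_i,2R'/\varepsilon)$. Then $h(x+d)-h(x)=\theta\zeta'(d)$, and the same inequality holds.

For $\|d\|=\ell$, Lemma 2(c), (4.4) and $2R'<\varepsilon\ell$ give

$$h(x+d)-h(x)\ge q(d)-2\varepsilon\ell.$$

Finally, $B_i$ is $T'$-flat for $h$, by Lemma 2(c) and $\eta<\delta'$.

Consequently (S2) and (S3) hold for every $f$ with $|f-h|\le\varepsilon R'/4$ on $B(a,R)$, and (S1) holds in a neighborhood of $h$. ∎

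We can now prove the main result.

THEOREM 1. *Let $X\ne\{0\}$ be a separable Banach space. A typical $f\in\mathcal L$ has the following properties.*

(a) *$\partial^*f(x)\neq\emptyset$ for every $x\in X$.*

(b) *For every $p\in\mathcal P$ with $K(p)\ne\emptyset$ and every nonempty open set $U\subset X$, the set*

$$E=\{x\in U\mid f^\square(x;\cdot)=p\}$$

*is nonempty, and*

$$\dim_HE=\dim_H\{x\in U\mid\partial^*f(x)\subset K(p)\}=\Delta(K(p)).\tag{4.5}$$

*In particular, the functions $f^\square(x;\cdot)$, $x\in U$, are exactly the members of $\mathcal P$ which have a linear minorant.*

PROOF. Let $f$ satisfy the conclusions of Proposition 1 (with $m=0$) and Proposition 4, and also of Proposition 3 if $\dim X<\infty$. Then (a) holds.

The set $E$ is contained in the second set in (4.5). If $\Delta(K(p))=j<\dim X$, then $X$ is finite-dimensional and $K(p)$ misses $\operatorname{cl}\Sigma_{j+1}$. Proposition 3 shows that the second set has dimension at most $j$. If $\Delta(K(p))=\dim X$, the upper estimate is trivial.

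It remains to show that, if $K(p)$ contains a point $\zeta_*\in\operatorname{cl}\Sigma_j$, then $E\ne\emptyset$ and $\dim_HE\ge j$. Fix a rational $s<j$, taking $s>0$ when $j\ge1$. Choose types $T_k$ and functions $q_k\in\mathcal Q$, for $k\ge0$, such that

$$j_k\ge j,\qquad\zeta_k\to\zeta_*,\qquad\varepsilon_k\to0,\qquad q_k\to p\ \text{ pointwise}.$$

Take a $T_0$-flat ball in $U$, of radius $R_0$, as generation $0$. Obtain generation $k+1$ by taking a $(T_k,T_{k+1},q_k,s)$-splitting of each ball of generation $k$. This is possible by (S1) and Proposition 4. The radii are at least halved at each step. Hence the set $\Gamma$ of points which lie in a ball of every generation is nonempty and compact.

*The derivative on $\Gamma$.* Let $x\in\Gamma$ and $\|d\|=1$. Let $R_k$ be the radius of the ball of generation $k$ containing $x$, and let $\ell_k$ be the number in its splitting. For $R_{k+1}/2\le t\le R_k/2$, (S2) gives

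$$[f(x+td)-f(x)]t^{-1}\le\max\{\zeta_k(d),q_k(d),\zeta_{k+1}(d)\}+6\varepsilon_k.$$

These intervals cover $(0,R_0/2]$, and the right side tends to $\max\{\zeta_*(d),p(d)\}=p(d)$. On the other hand $\ell_k\to0$, and (S3) gives

$$[f(x+\ell_kd)-f(x)]\ell_k^{-1}\ge q_k(d)-3\varepsilon_k\to p(d).$$

Thus $f^\square(x;d)=p(d)$, and $\Gamma\subset E$. This finishes the case $j=0$.

*The dimension of $\Gamma$.* Let $j\ge1$. Let $\mu$ be the probability measure on $\Gamma$ which divides the mass of each ball equally among the balls of its splitting. Put $c=M_0R_0^{-s}$. The first part of (S4) and $M_k\ge1$ give, by induction,

$$M_k\,\mu(B)\le cR^s\tag{4.6}$$

for every ball $B$ of generation $k$ and radius $R$. In particular $\mu$ has no atoms.

Let $S\subset\Gamma$ be a closed set of diameter $\rho>0$. Let $B$ be the smallest ball of the construction containing $S$, with generation $k$ and radius $R$. Then $S$ meets more than one ball of the splitting of $B$, and $\rho\le R$. By (S4) and (4.6),

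$$\mu(S)\le M_k(\rho/R)^{j_k}\mu(B)\le cR^s(\rho/R)^s=c\rho^s.$$

Every countable cover of $\Gamma$ by sets of diameters $\rho_i$ therefore satisfies $\sum\rho_i^s\ge1/c$. Hence $\dim_HE\ge s$. Letting $s\uparrow j$ completes the proof. ∎

*Remark.* The theorem does not determine the Hausdorff measure of $E$ in the critical dimension, and we make no assertion about nonseparable spaces.

## 5. Hypothesis (H) and optimality conditions

In Yoshinaga's multiplier rule [14, Theorem 2], the gradient of $f$ at $x$ may be replaced by any convex weak* compact set $K$ whose support function $\delta^*(\cdot\mid K)$ satisfies

$$\text{(H)}\qquad\delta^*(d\mid K)\ge f^\square(x;d)\qquad\forall d\in X.$$

Theorem 1 tells us how often a given set can be used.

COROLLARY 1. *For a typical $f\in\mathcal L$ and every nonempty convex compact $K\subset B^*$, the set of points where $\partial^*f(x)=K$ and the set of points where $K$ satisfies (H) are both dense. Both have Hausdorff dimension $\Delta(K)$ in every nonempty open set.*

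PROOF. Take $p=\delta^*(\cdot\mid K)$, so that $K(p)=K$. Within $U$, both sets lie between the two sets in (4.5). ∎

COROLLARY 2. *Let $\dim X<\infty$. For a typical $f\in\mathcal L$, every $\zeta\in B^*$ is a Fréchet supergradient of $f$ on a dense set of Hausdorff dimension $\Delta(\{\zeta\})$. The same holds for Fréchet subgradients.*

PROOF. For a Lipschitz function in finite dimension, $\zeta$ is a Fréchet supergradient at $x$ exactly when $f^\square(x;\cdot)\le\zeta$. Apply Corollary 1 to $f$ and $\{\zeta\}$, and then to $-f$ and $\{-\zeta\}$. ∎

For the Euclidean norm on $\mathbb R^n$ this dimension is $0$ when $\|\zeta\|<1$ and $n$ when $\|\zeta\|=1$. For the norm of Example 2 it is the number of coordinates of $\zeta$ equal to $\pm1$.

Yoshinaga obtains his condition (5.8), which is stated in terms of $\partial^*$ itself, by assuming that the upper Dini derivatives are convex. Typically this assumption fails on a set of full dimension.

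COROLLARY 3. *Let $\dim X\ge2$. For a typical $f\in\mathcal L$, the set of points where $\partial^*f(x)$ is a singleton and $f^\square(x;\cdot)$ is not convex has Hausdorff dimension $\dim X$.*

PROOF. Let $\zeta$ be an extreme point of $B^*$, so that $\Delta(\{\zeta\})=\dim X$ by Proposition 2. Choose $\xi_1,\xi_2\in B^*$ with $\xi_1-\zeta$ and $\xi_2-\zeta$ linearly independent, and put

$$p=\max\{\zeta,\min\{\xi_1,\xi_2\}\}\in\mathcal P.$$

We have $p\ge\zeta$, with equality on both half-spaces $\{\xi_i\le\zeta\}$. Hence $K(p)=\{\zeta\}$. Since $p\ne\zeta$, the function $p$ is not convex. Now apply Theorem 1. ∎

Nevertheless, for typical data and a convex abstract constraint, the assumption is not needed. For convex $Q_0$, Yoshinaga's cone $N^*(Q_0;x_0)$ is the polar of $Q_0-x_0$ ([14, Proposition 8]).

THEOREM 2. *A typical $(g_0,\dots,g_m)\in\mathcal L^{m+1}$ has the following property. Let $Q_0\subset X$ be convex, let $b\in\mathbb R^m$, and let $x_0$ be a local minimum of $g_0$ subject to*

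$$x\in Q_0,\qquad g_i(x)\le b_i\quad(1\le i\le m).$$

*Then there exist $\lambda_0,\dots,\lambda_m\ge0$, not all zero, such that $\lambda_i(g_i(x_0)-b_i)=0$ for $i\ge1$ and*

$$0\in\sum_{i=0}^m\lambda_i\,\partial^*g_i(x_0)+N^*(Q_0;x_0).\tag{5.1}$$

PROOF. Take $t_k$ and $\zeta_i\in\partial^*g_i(x_0)$ from Proposition 1. Let $I$ consist of $0$ and the indices of the active constraints.

Suppose that some $d\in Q_0-x_0$ satisfies $\zeta_i(d)<0$ for all $i\in I$. By (1.1), for large $k$ the point $x_0+t_kd$ is feasible and has a smaller value of $g_0$, which is impossible. Thus the convex set $\{(\zeta_i(d))_{i\in I}\mid d\in Q_0-x_0\}$ misses the open negative orthant of $\mathbb R^I$.

Separation gives $\lambda_i\ge0$ for $i\in I$, not all zero, with $\sum_{i\in I}\lambda_i\zeta_i\ge0$ on $Q_0-x_0$. Put $\lambda_i=0$ for $i\notin I$. ∎

EXAMPLE 3. Theorem 2 does not hold for all data, even when $\partial^*g_0(x_0)$ is nonempty. In the Euclidean plane take $m=0$, $Q_0=\{(t,0)\mid t\ge0\}$ and

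$$g_0(x)=\tfrac14\big[-x_1+2\max\{0,x_1-|x_2|\}\big].$$

The origin minimizes $g_0$ on $Q_0$. However, $\partial^*g_0(0)=\{(-1/4,0)\}$ and $N^*(Q_0;0)=\{y\mid y_1\le0\}$, so (5.1) fails.
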